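# A SHORT CONVERGENCE PROOF FOR THE GRADIENT CONSTRUCTION OF LJUSTERNIK-SCHNIRELMANN CRITICAL VALUES

Claude

*Autonomous unpublished manuscript*

*Abstract. — Let g be an even convex functional on a Hilbert space, zero at the origin and positive elsewhere, with a strongly continuous gradient. We give a short proof of the Kratochvíl-Nečas theorem: if a Ljusternik-Schnirelmann value of g on the unit sphere has no critical values immediately below it, then a normalized gradient iteration, started from a suitable compact symmetric set, produces this value and, along subsequences, its critical vectors. The original restriction on the step length is not needed.*

*Résumé. — Nous donnons une preuve courte du théorème de Kratochvíl et Nečas sur la construction itérative des valeurs de Ljusternik-Schnirelmann isolées à gauche, pour une fonctionnelle paire, convexe, définie positive et à gradient fortement continu. La restriction sur le pas est supprimée.*

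## 1. INTRODUCTION

The Ljusternik-Schnirelmann theory associates with an even functional $g$ on a Hilbert space a sequence of max-min values $\gamma_k$, at which one looks for solutions of

$$\mu x-g'(x)=0,\qquad \|x\|=1. \tag{1.1}$$

A continuous method for approximating these values is due to J. Nečas [7]. A. Kratochvíl and J. Nečas [5] replaced it by the iteration

$$x_{n+1}=\frac{c\,x_n+g'(x_n)}{\|c\,x_n+g'(x_n)\|}, \tag{1.2}$$

where $c=2M$ and $M$ is a one-sided Lipschitz constant of $g'$. Their main result is the second of the two theorems numbered 3.1 in [5], together with its extension to all $k$ in corollary 3.1 there. An iterative construction with applications to bifurcation was later given by J. Nečas, A. Lehtonen and P. Neittaanmäki [8]. The full text of [8] was not available to us, and our comparisons are with [5].

In finite dimensions (1.2) is now called a shifted power method. That convexity alone makes such methods monotone is known from E. Kofidis and P. A. Regalia [3] and from T. G. Kolda and J. R. Mayo [4]; for the unshifted map in $L^2$ see M. Herrmann [1]. Closest to our argument is theorem 1 of M. Journée, Yu. Nesterov, P. Richtárik and R. Sepulchre [2]. For $c=0$ and in finite dimensions, it bounds the increase of $g$ in one step from below by

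$$\|g'(x)\|-(g'(x),x). \tag{1.3}$$

A general Ljusternik-Schnirelmann theory for maps in place of flows is developed by Yu. B. Rudyak and F. Schlenk [9].

The analytic difficulty in [5] is to obtain strong convergence on a noncompact sphere. The proof there shows that $\|x_{n+1}-x_n\|\to0$ and uses the weak continuity of $g$ to get a nonzero weak limit. It then extracts a limit of the normalizing factors, excludes its degenerate value by contradiction, and solves the recursion for $x_n$.

In the present paper these steps are replaced by one observation. The quantity (1.3) controls the increase of $g$ for every $c\ge0$, and it passes to weak limits. A point of the unit *ball* at which (1.3) vanishes and $g'\ne0$ automatically lies on the *sphere* and solves (1.1). Strong convergence and the eigenvalue equation are therefore obtained together, and the constant $M$ plays no role. The remaining max-min step follows the idea of [5], reduced to one chain of inequalities as in the proof of Dini's theorem.

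The whole proof consists of the proofs of theorems 2.1 and 3.1 below. Beyond elementary facts, it uses only the weak sequential compactness of the unit ball. The corollaries recover the other results of [5] and are not needed for the main theorem.

## 2. CONSTRUCTION OF A CRITICAL VECTOR AND OF THE FIRST CRITICAL VALUE

Throughout, $H$ is a real Hilbert space, $S$ is its unit sphere, and $g$ is a Fréchet differentiable functional on $H$. A solution $x$ of (1.1), for some real $\mu$, is called a *critical vector*, and $g(x)$ is then a *critical value*. We assume that $g'$ is *strongly continuous*, that is, $g'(x_n)\to g'(x)$ in norm whenever $x_n\to x$ weakly. We also assume

$$g(y)-g(x)\ge (g'(x),y-x)\qquad\text{for } x,y\in H, \tag{2.1}$$

$$g(x)>g(0)=0\qquad\text{for } x\neq0. \tag{2.2}$$

These conditions follow from those of [5], where $g'$ is strongly continuous and strictly monotone, $g(0)=0$ and $g'(0)=0$. Indeed, for $y\ne x$ the mean value theorem then gives a $\tau\in(0,1)$ with

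$$g(y)-g(x)=(g'(x+\tau(y-x)),y-x)>(g'(x),y-x).$$

This yields (2.1) and, for $x=0$, also (2.2).

Taking $y=0$ in (2.1), we have

$$0<g(x)\le (g'(x),x)\le\|g'(x)\|\qquad\text{for } x\in S. \tag{2.3}$$

The main theorem needs only a constant shift $c$. We let the shift vary because the same proof then covers both methods of [5].

**THEOREM 2.1:** *Assume that $g'$ is strongly continuous and that (2.1), (2.2) hold. Given $x_1\in S$ and a bounded sequence of numbers $c_n\ge0$, put*

$$r_n=\|c_nx_n+g'(x_n)\|,\qquad x_{n+1}=\frac{c_nx_n+g'(x_n)}{r_n}. \tag{2.4}$$

*Then $\{g(x_n)\}$ is nondecreasing. Every subsequence of $\{x_n\}$ has a further subsequence along which*

$$\|x_n-x_0\|\to0,\qquad \|g'(x_n)\|\to\mu,\qquad r_n-c_n\to\mu, \tag{2.5}$$

*where $x_0\in S$, $\mu>0$ and $g'(x_0)=\mu x_0$. The whole sequence $\{g(x_n)\}$ converges to the critical value $g(x_0)$.*

*Proof:* Write $a_n=(g'(x_n),x_n)$ and $b_n=\|g'(x_n)\|$. By (2.3), the Schwarz inequality and the triangle inequality,

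$$0<c_n+a_n\le r_n\le c_n+b_n. \tag{2.6}$$

Thus (2.4) is well defined. By (2.1) and the upper bound for $r_n$,

$$g(x_{n+1})-g(x_n)\ \ge\ (g'(x_n),x_{n+1}-x_n)\ =\ \frac{c_na_n+b_n^2}{r_n}-a_n\ \ge\ \frac{b_n\,(b_n-a_n)}{c_n+b_n}\ \ge\ 0. \tag{2.7}$$

From the given subsequence choose one that converges weakly, say to $x_0$. Along it, by strong continuity,

$$b_n\to\mu:=\|g'(x_0)\|,\qquad a_n\to(g'(x_0),x_0).$$

Since $0<g(x_n)\le b_n$, the nondecreasing sequence $\{g(x_n)\}$ has a limit in $(0,\mu]$. Hence $\mu>0$, and the left side of (2.7) tends to zero. As $\{c_n\}$ is bounded, (2.7) gives $(g'(x_0),x_0)=\mu$. For the unit vector $u=g'(x_0)/\mu$ we therefore have, along the chosen subsequence,

$$\|x_n-u\|^2=2-2(u,x_n)\to2-2(u,x_0)=0.$$

So the convergence is strong and $x_0=u$, which means that $x_0\in S$ and $g'(x_0)=\mu x_0$. The last limit in (2.5) follows from (2.6). The final assertion follows from the continuity of $g$ and the monotonicity of $\{g(x_n)\}$. ∎

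Theorem 2.1 of [5] is the case $c_n=2M$. Theorem 2.2 of [5], which assumes $\|g'\|^2\le2M^2$ on $S$, is contained in the next statement.

**COROLLARY 2.1:** *Let $g$ be as in theorem 2.1, with $\|g'\|\le2M$ on $S$. Let $x_1\in S$ and, with $a_n,b_n$ as above,*

$$x_{n+1}=\lambda_nx_n+\frac1{2M}g'(x_n),\qquad 2M\lambda_n=\sqrt{a_n^2-b_n^2+4M^2}-a_n .$$

*Then the conclusions of theorem 2.1 hold with $c_n=2M\lambda_n$.*

*Proof:* Suppose $x_n\in S$. Then $c_n\ge0$ because $b_n\le2M$, and $r_n^2=(c_n+a_n)^2-a_n^2+b_n^2=4M^2$. Hence the step has the form (2.4), $x_{n+1}\in S$, and $c_n\le2M$ by (2.6). ∎

**COROLLARY 2.2:** *In theorem 2.1, suppose that some limit point $x_0$ of $\{x_n\}$ is isolated among the critical vectors. Then (2.5) holds for the whole sequence.*

*Proof:* We use a standard trapping argument. Take a closed ball $B$ of positive radius, centred at $x_0$, that contains no other critical vector. The set $N=\{n;\ x_n\in B\}$ is infinite. By theorem 2.1, every subsequence of $\{x_n\}_{n\in N}$ has a subsequence converging to a critical vector in $B$. Hence $x_n\to x_0$ along $N$, and so

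$$c_nx_n+g'(x_n)-(c_n+\mu)x_0\to0\quad\text{along } N.$$

Since $c_n+\mu\ge\mu>0$, normalization gives $x_{n+1}\to x_0$ along $N$. Thus $n+1\in N$ for all large $n\in N$, so $N$ contains all large integers and $x_n\to x_0$. Then $a_n\to\mu$ and $b_n\to\mu$, and (2.6) gives $r_n-c_n\to\mu$. ∎

**COROLLARY 2.3:** *In theorem 2.1, put $\gamma_1=\sup_S g$. Suppose that, for some $\varepsilon>0$, the interval $(\gamma_1-\varepsilon,\gamma_1)$ contains no critical value and $g(x_1)>\gamma_1-\varepsilon$. Then $g(x_0)=\gamma_1$ at every limit point $x_0$ of $\{x_n\}$.*

*Proof:* By theorem 2.1, $g(x_0)$ is a critical value lying in $(\gamma_1-\varepsilon,\gamma_1]$. ∎

## 3. CONSTRUCTION OF THE HIGHER LJUSTERNIK-SCHNIRELMANN CRITICAL VALUES

We use the definitions of [5]. For a nonempty compact symmetric set $K\subset S$, the number $\operatorname{ord}K$ is the least $n$ such that $K$ is a union of $n+1$ closed sets, none of which contains a pair of antipodal points. It is $\infty$ if there is no such $n$. For $k\ge1$, let $V_k$ be the family of these sets $K$ with $\operatorname{ord}K\ge k$. When $V_k$ is nonempty, put

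$$\gamma_k=\sup_{K\in V_k}\ \min_{x\in K}g(x).$$

By strong continuity $g'(S)$ is relatively compact, so $\gamma_k$ is finite by (2.3).

If $\psi:S\to S$ is odd and continuous, then

$$K\in V_k\quad\text{implies}\quad\psi(K)\in V_k, \tag{3.1}$$

because a covering of $\psi(K)$ by closed sets without antipodal pairs pulls back to such a covering of $K$.

From now on $g$ is also even. Fix $c\ge0$, and let $x_n(x)$ denote the $n$-th term of the sequence (1.2) with $x_1=x\in S$. Since $g'$ is odd and continuous, so is each map $x\mapsto x_n(x)$.

**THEOREM 3.1:** *Let $g$ be even and satisfy the assumptions of theorem 2.1. Let $k\ge1$, $K\in V_k$ and $\varepsilon>0$. Suppose that $(\gamma_k-\varepsilon,\gamma_k)$ contains no critical value and that*

$$\min_{x\in K}g(x)>\gamma_k-\varepsilon. \tag{3.2}$$

*For each $n$, let $x_n^{(0)}$ be any point at which $x\mapsto g(x_n(x))$ attains its minimum over $K$. Then:*

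(i) *$g(x_n(x_n^{(0)}))\to\gamma_k$;*

(ii) *some $x^{(0)}\in K$ satisfies $g(x_n(x^{(0)}))\to\gamma_k$;*

(iii) *every subsequence of $\{x_n^{(0)}\}$ has a further subsequence converging in norm to a point $x^{(0)}$ as in* (ii);

(iv) *for any $x^{(0)}$ as in* (ii), *every subsequence of $\{x_n(x^{(0)})\}$ has a further subsequence along which*

$$\|x_n(x^{(0)})-x_0\|\to0,\qquad \big\|c\,x_n(x^{(0)})+g'(x_n(x^{(0)}))\big\|-c\to\mu,$$

*where $x_0\in S$, $g'(x_0)=\mu x_0$ and $g(x_0)=\gamma_k$.*

*Proof:* Put $g_n(x)=g(x_n(x))$ for $x\in K$. These functions are continuous. By theorem 2.1, for each $x\in K$ the sequence $\{g_n(x)\}$ is nondecreasing and its limit $G(x)$ is a critical value. This value exceeds $\gamma_k-\varepsilon$ by (3.2), so $G(x)\ge\gamma_k$.

The minima $\min_K g_n=g_n(x_n^{(0)})$ are also nondecreasing, and by (3.1) they do not exceed $\gamma_k$. Let $\kappa\le\gamma_k$ be their limit.

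As $K$ is compact, every subsequence of $\{x_n^{(0)}\}$ has a further subsequence $x_{n_j}^{(0)}\to x^{(0)}\in K$. For each fixed $m$,

$$g_m(x^{(0)})=\lim_{j\to\infty}g_m(x_{n_j}^{(0)})\le\lim_{j\to\infty}g_{n_j}(x_{n_j}^{(0)})=\kappa .$$

Letting $m\to\infty$, we find

$$\gamma_k\le G(x^{(0)})\le\kappa\le\gamma_k .$$

This proves (i), (ii) and (iii). Assertion (iv) is theorem 2.1 with $x_1=x^{(0)}$ and $c_n=c$. ∎

To obtain the statements of [5], take $c=2M$ and note that

$$\|2Mx+g'(x)\|-2M=\Big(\Big\|x+\frac1{2M}g'(x)\Big\|-1\Big)\,2M .$$

The main theorem of [5] is then the case $k=2$. Corollary 3.1 of [5], which concerns a multiple value $\gamma_{k+1}=\dots=\gamma_{k+l}$, is the case of the index $k+1$. We have not used the one-sided Lipschitz condition, the strict inequalities between neighbouring values $\gamma_j$, or the upper bound on $\min_K g$ imposed there.

**COROLLARY 3.1:** *Under the assumptions of theorem 3.1, suppose that all critical vectors are isolated. Then both limits in* (iv) *hold for the whole sequence.*

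*Proof:* Apply corollary 2.2 with $x_1=x^{(0)}$. ∎

This is corollary 3.2 of [5], where the limit vector, printed there as $x^{(0)}$, is to be read as $x_0$.

The Ljusternik-Schnirelmann existence theorem, which is quoted in [5] as the first theorem 3.1, has not been used above. It can now be deduced. For this purpose only, we need the classical covering theorem (see [6], theorem 2.1.1): *if $k$ closed sets cover the unit sphere of $\mathbb R^k$, then one of them contains a pair of antipodal points.*

**COROLLARY 3.2:** *Let $\dim H=\infty$, and let $g$ be even and satisfy the assumptions of theorem 2.1. Then for every $k\ge1$ there is a critical vector $z_k$ with $g(z_k)=\gamma_k>0$. Moreover, $\gamma_k\searrow0$ and $z_k\to0$ weakly.*

*Proof:* By the covering theorem, the unit sphere of a $k$-dimensional subspace belongs to $V_k$. Hence $\gamma_k$ is defined and positive.

If some interval $(\gamma_k-\varepsilon,\gamma_k)$ contains no critical value, choose $K\in V_k$ satisfying (3.2); theorem 3.1 then provides $z_k$. Otherwise there are critical vectors $y_j$ with $g(y_j)\to\gamma_k$. By (2.3), $y_j=g'(y_j)/\|g'(y_j)\|$ and $\|g'(y_j)\|\ge g(y_j)$. Since $g'(S)$ is relatively compact, a subsequence of $\{g'(y_j)\}$ converges, and its limit is nonzero. Along it $y_j$ converges strongly, and the limit is the required $z_k$.

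Given $\delta>0$, cover $g'(S)$ by balls of radius $\delta$ with centres $p_1,\dots,p_m$. Let $K\in V_1$ satisfy $\min_Kg\ge2\delta$. By (2.3), $K$ is the union of the $m$ closed sets $\{x\in K;\ (p_i,x)\ge\delta\}$. None of them contains an antipodal pair, so $K\notin V_m$. Thus $\gamma_m\le2\delta$. Since $V_{k+1}\subset V_k$, it follows that $\gamma_k\searrow0$.

Finally, let $z$ be the weak limit of a subsequence of $\{z_k\}$. Along this subsequence, (2.1) gives

$$g(z)\le\gamma_k-(g'(z),z_k-z)\to0 .$$

Hence $z=0$ by (2.2), and so the whole sequence $\{z_k\}$ tends weakly to zero. ∎

## REFERENCES

1. M. HERRMANN, *Unimodal Wave Trains and Solitons in Convex FPU Chains*, arXiv:0901.3736, 2009.
2. M. JOURNÉE, Yu. NESTEROV, P. RICHTÁRIK and R. SEPULCHRE, *Generalized Power Method for Sparse Principal Component Analysis*, J. Mach. Learn. Res., Vol. 11, 2010, pp. 517-553; arXiv:0811.4724.
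3. E. KOFIDIS and P. A. REGALIA, *On the Best Rank-1 Approximation of Higher-Order Supersymmetric Tensors*, SIAM J. Matrix Anal. Appl., Vol. 23, 2002, pp. 863-884.
4. T. G. KOLDA and J. R. MAYO, *Shifted Power Method for Computing Tensor Eigenpairs*, SIAM J. Matrix Anal. Appl., Vol. 32, 2011, pp. 1095-1124; arXiv:1007.1267.
5. A. KRATOCHVÍL and J. NEČAS, *Gradient Methods for the Construction of Ljusternik-Schnirelmann Critical Values*, RAIRO Analyse numérique, Vol. 14, No. 1, 1980, pp. 43-54.
6. J. MATOUŠEK, *Using the Borsuk-Ulam Theorem*, Springer-Verlag, Berlin, 2003.
7. J. NEČAS, *An Approximate Method for Finding the Critical Points of Even Functionals* (in Russian), Trudy Mat. Inst. Steklov., Vol. 134, 1975, pp. 235-239.
8. J. NEČAS, A. LEHTONEN and P. NEITTAANMÄKI, *On the Construction of Lusternik-Schnirelmann Critical Values with Application to Bifurcation Problems*, Applicable Analysis, Vol. 25, No. 4, 1987, pp. 253-268.
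9. Yu. B. RUDYAK and F. SCHLENK, *Lusternik-Schnirelmann Theory on General Spaces*, arXiv:math/0007014, 2000.
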